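# Learning with the Volume Under the ROC Surface: Optimal Rates and a Polynomial-Time Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume under the ROC surface (VUS) is the direct extension of AUC to $K$ classes. It is an average over $K$-tuples and is often exponentially small in $K$, so learning methods have replaced it with averages of pairwise AUCs. We show that the VUS itself can be learned to relative error, with no assumption on the data distribution. Computationally, we reduce VUS maximization to ordinary agnostic classification in time polynomial in $K$ and $1/\varepsilon$. The output is one scorer whose VUS is at least $1-\varepsilon$ times the volume of the ROC convex hull of the whole model class. Statistically, we determine the minimax relative regret over finite classes $\mathcal H$. It is of order $\sqrt{K\log|\mathcal H|\sum_i 1/n_i}$, where $n_i$ are the class sizes. These results hold although evaluating the VUS of a given scorer can require exponentially many samples and is NP-hard within every factor $c^K$.

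**Index Terms.** AUC Optimization, ROC Surface, Imbalanced Learning.

## 1 Introduction

AUC measures how often a scorer orders a positive and a negative instance correctly. It does not depend on the class priors, which makes it a standard criterion for imbalanced data. With $K>2$ unordered classes, the ROC curve becomes a surface, traced by the $K$ recalls as the decision thresholds vary. Its volume keeps the meaning of AUC. It is the probability that $K$ instances, one from each class, are all matched to their labels [3], [4].

Yang et al. [1] developed a learning theory for multiclass AUC. They set the VUS aside, citing a cost of $O(N\log N+N^{\lfloor K/2\rfloor})$ on $N$ samples, and optimized the pairwise M metric [2] in its place. This leaves the original question open: *can the VUS be learned with resources polynomial in the number of classes?*

Random guessing has VUS $1/K!$, and even a good scorer may have VUS $0.99^K$. A useful guarantee must therefore be relative. There are three obstacles. **(a)** The ROC region of a scorer is not convex and has exponentially many operating points. **(b)** Additive generalization bounds say nothing about an exponentially small quantity. **(c)** The empirical VUS is a sum of $\prod_i n_i$ terms.

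For **(a)**, Sec. 4 introduces a convex surrogate body and shows that it need only be checked in a random direction. For **(b)**, Sec. 5 adds pseudo-counts to the empirical VUS and obtains relative bounds. For **(c)**, Sec. 6 constructs the surrogate with polynomially many calls to a classification algorithm.

Our contributions are as follows.

- **Polynomial-Time Reduction.** Any efficient agnostic classification algorithm yields an efficient $(1-\varepsilon)$-optimal VUS learner, with a certificate of the value attained (Thm. 5, the main result). A special case is a fully polynomial randomized approximation scheme (FPRAS) for the Bayes optimal VUS.
- **Optimal Imbalance-Aware Rates.** We prove matching upper and lower bounds on the relative regret (Thms. 3 and 4). They depend on the class proportions exactly through the factor $\xi(\boldsymbol Y)$ of [1].
- **Hardness of Evaluation.** Evaluating a given scorer is intractable, both statistically and computationally (Example 1 and Thm. 1). Our learners avoid this by returning a modified scorer.

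## 2 Related Work

**Multiclass AUC Metrics.** The VUS and its forced-choice interpretation are due to Scurfield [3] and Mossman [4]. Li and Fine [6] study inference for it, and Berta et al. [7] use the same surface for calibration. Feng et al. [8] study the volume of the ROC body formed by all allocation rules, which is the closest geometric precedent. A variant based on the full confusion matrix [5] is not treated here. Learning theory exists for ordered labels and a scalar score [9]. For unordered labels, we know of no earlier relative guarantee that is polynomial in $K$.

**Reductions to Classification.** Binary ranking reduces to classification [10], [11]. Tian and Feng [12] reduce the search for one multiclass operating point to cost-sensitive learning. The VUS requires one scorer to serve exponentially many operating points.

**Calibration and Omniprediction.** Our audit-and-correct loop comes from multicalibration [13]. Its two kinds of test follow the omniprediction argument of [14]. Calibration for all multiclass decision problems needs only polynomially many samples [15], but auditing it is computationally hard in general [16]. Polynomially many prescribed decision problems can be handled efficiently [17]. The new step here is to draw the decision problems from the cone measure of the current model, and to use Minkowski's inequality to show that this controls the entire volume.

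## 3 Learning with the VUS: An Overview

### 3.1 Preliminary

**Basic Notations.** Class $i\in[K]$ has distribution $P_i$ on $\mathcal X$, and $K\ge2$. A dataset contains $n_i$ independent draws from each $P_i$. We write $N=\sum_i n_i$ and, as in [1], $\xi(\boldsymbol Y)=\sqrt{\sum_i N/n_i}$. Vector inequalities are coordinatewise. The support function of a compact convex set $C$ is $h_C(u)=\max_{r\in C}\langle u,r\rangle$.

**Settings.** A scorer is a measurable map $f=(f^{(1)},\dots,f^{(K)}):\mathcal X\to\mathbb R^K$. Scorers and classifiers may be randomized. We treat their random bits as extra coordinates of $x$, drawn afresh for each instance and independent of everything else.

**Definition 1 (VUS).** A tuple $(x_1,\dots,x_K)$ is *sorted* by $f$ if
$$\sum_i f^{(i)}(x_i)>\sum_i f^{(\sigma(i))}(x_i)\quad\text{for every permutation }\sigma\ne\mathrm{id}.$$
$\mathrm{VUS}(f)$ is the probability that independent $X_i\sim P_i$ form a sorted tuple.

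Ties count as failures, and a scorer can break them with small noise. For offsets $t\in\mathbb R^K$, define the recalls and the ROC region by
$$R_i(f,t)=P_i\big[f^{(i)}+t_i>f^{(j)}+t_j\ \ \forall j\ne i\big],$$
$$Z(f)=\{r\in[0,1]^K:\ r_i<R_i(f,t)\ \forall i,\ \text{for some }t\}.$$

The next lemma is Scurfield's identity. Appendix A proves it without regularity assumptions.

**Lemma 1 (Volume Identity).** $\mathrm{VUS}(f)=\operatorname{Vol}Z(f)$ for every scorer $f$.

### 3.2 Motivation

The obvious method is to estimate the VUS of each candidate and keep the best. It fails for two reasons.

**Example 1.** Let $\tau=0.99^K$. Each class $i\ge3$ sits at one point with score vector $e_i$. Class 2 sits at one point with score $(e_1+e_2)/2$. Class 1 has mass $1-\tau$ at $z_0$ and mass $\tau$ at $z_\theta$, where $\theta\in\{1,2\}$ is unknown. For $k=1,2$, the scorer $f_k$ outputs $e_1$ at $z_k$ and $(e_1+2e_2)/3$ at the other two of $z_0,z_1,z_2$.

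Then $\mathrm{VUS}(f_\theta)=0.99^K$, and the other scorer has VUS zero. If $n_1\le1/(4\tau)$, the point $z_\theta$ is unseen with probability at least $3/4$. For some $\theta$, any selection rule therefore picks the scorer with VUS zero with probability at least $3/8$. The M metric does not reveal the problem, since both scorers have $M\ge1-2/(K(K-1))$.

The second reason is computational. The proof is in Appendix A.

**Theorem 1 (Hardness of Evaluation).** For every constant $c>1$, it is NP-hard to approximate the empirical VUS of a given table of scores within a factor $c^K$. This holds with a constant number of samples per class.

### 3.3 Objective and the Roadmap

**Objective.** Given a class $\mathcal H$ with positive optimal VUS, we seek a scorer $g$ with small relative regret
$$\mathrm{Reg}(g)=\log\frac{\sup_{f\in\mathcal H}\mathrm{VUS}(f)}{\mathrm{VUS}(g)}.$$
By Example 1, we must allow $g\notin\mathcal H$.

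**Roadmap.** Secs. 4, 5 and 6 address **(a)**, **(b)** and **(c)** in turn. Sec. 6 uses Sec. 4, and Sec. 5 is independent of both.

## 4 The ROC Hull, and Consistency Analysis for a Convex Surrogate

**The Benchmark.** A classifier $a:\mathcal X\to[K]$ has recall vector $R(a)=(P_i[a=i])_i$. The *ROC hull* $L$ of a family $\mathcal A$ of classifiers is the closed convex hull of the boxes $[0,R(a)]$, $a\in\mathcal A$. For $u\ge0$,
$$h_L(u)=\sup_{a\in\mathcal A}\langle u,R(a)\rangle .$$
Suppose $\mathcal A$ contains the rules $\arg\max_i(f^{(i)}+t_i)$ for all $f\in\mathcal H$ and all $t$. Then every $Z(f)$ lies in $L$, and Lem. 1 gives
$$\operatorname{Vol}L\ \ge\ \sup_{f\in\mathcal H}\mathrm{VUS}(f).\tag{1}$$
We will compete with $\operatorname{Vol}L$. This benchmark may use a different mixture of models at every operating point.

**The Surrogate.** Let $\mu=\frac1K\sum_iP_i$, and let $q:\mathcal X\to(0,\infty)^K$ be any guess at the densities $dP_i/d\mu$.

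**Definition 2 (Surrogate Body).** For points $x_1,\dots,x_B$, let
$$C=\frac1B\sum_{k=1}^B\operatorname{conv}\{0,\ q_1(x_k)e_1,\dots,q_K(x_k)e_K\},$$
where the sum is a Minkowski sum. Such bodies are known as max-zonoids [18].

The polytope $C$ is full-dimensional and closed under decreasing coordinates toward zero. For $u\ge0$ we have $h_C(u)=\frac1B\sum_k\max_iu_iq_i(x_k)$. Every facet either lies in a coordinate hyperplane or has an outer normal $u\ge0$, which we scale to $\|u\|_\infty=1$.

**Definition 3 (Cone Measure).** Draw $r$ uniformly from $C$. The *cone measure* $\pi_C$ is the law of the normal of the facet through which the ray from $0$ through $r$ leaves $C$.

For $u\ge0$, $u\neq0$, define the predicted and the true recalls:
$$Q_i(u)=\frac1B\sum_kq_i(x_k)\,\mathbf 1\big[u_iq_i(x_k)\ge u_jq_j(x_k)\ \forall j\big],$$
$$\rho_i(u)=P_i(A_{u,i}),\qquad A_{u,i}=\{x:\ u_iq_i(x)>u_jq_j(x)\ \forall j\ne i\}.$$
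Call $u$ *$\eta$-good* if
$$h_L(u)\le h_C(u)+4K\eta\qquad\text{and}\qquad Q(u)\le\rho(u)+6\eta\mathbf 1.\tag{2}$$
Up to small errors, the first condition says that no competitor beats the surrogate in direction $u$. The second says that the surrogate does not overstate its own recalls there.

**Theorem 2 (Consistency of the Surrogate Volume).** Let $0<\eta\le1/(15K^2)$ and $g=\log q$. Suppose that $e_i/2\in C$ for all $i$, and that $u\sim\pi_C$ is $\eta$-good with probability at least $1-\eta$. Then:

(a) $\operatorname{Vol}\operatorname{conv}(L\cup C)\le e^{10K^2\eta}\operatorname{Vol}C$;

(b) $\operatorname{Vol}(Z(g)\cap C)\ge(1-15K^2\eta)\operatorname{Vol}C$.

See Appendix B for the proof. The hypotheses involve only additive errors of inverse polynomial size, in a random direction. The conclusions compare exponentially small volumes to relative error. The guess $q$ need not be close to the true densities.

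## 5 Empirical Maximization and Imbalance-Aware Generalization Analysis

### 5.1 The Smoothed Empirical VUS

For $I\subseteq[K]$, let $V_I(f)$ be the VUS of the problem restricted to the classes and scores in $I$, with $V_I=1$ when $|I|\le1$. For $b\in(0,\infty)^K$, put
$$V^b(f)=\sum_{I\subseteq[K]}V_I(f)\prod_{i\notin I}b_i .$$
Let $\hat V^b(f)$ be the same quantity for the empirical class distributions. This adds to class $i$ a pseudo-count of weight $b_i$ that is always classified correctly. The device is in the spirit of Laplace smoothing and of implicit exploration in bandits [19].

The pseudo-counts can be realized by a scorer $f_b$. With probability $1/(1+\|b\|_1)$, it outputs $f(x)$. With probability $b_i/(1+\|b\|_1)$, it *guesses* class $i$, by outputting $0$ in coordinate $i$ and $-\infty$ elsewhere. For bounded $f$, a large finite constant serves as well.

A tuple is sorted by $f_b$ exactly when all guesses are right and $f$ sorts the remaining instances. Hence
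$$\mathrm{VUS}(f_b)=V^b(f)\,/\,(1+\|b\|_1)^K.\tag{3}$$

**The Learner.** Fix an integer $m\ge1$ and set $b_i=m/n_i$. Choose $\hat f\in\arg\max_{f\in\mathcal H}\hat V^b(f)$, and output $\hat g=\hat f_{2b}$.

### 5.2 Generalization Bounds

Write
$$\kappa=K\sum_i\frac1{n_i}=\frac{K\,\xi(\boldsymbol Y)^2}{N}.$$

**Theorem 3 (Relative Generalization Bound).** Let $2\le|\mathcal H|<\infty$, $\Lambda=\log|\mathcal H|$ and $m=\lceil\sqrt{\Lambda/(2\kappa)}\,\rceil$. For all $P_1,\dots,P_K$,
$$\mathbb E\,\mathrm{Reg}(\hat g)\le\sqrt{8\kappa\Lambda}+2\kappa .$$
With $\Lambda=\log(4|\mathcal H|/\delta^2)$, the same bound holds for $\mathrm{Reg}(\hat g)$ with probability at least $1-\delta$.

**Theorem 4 (Matching Lower Bound).** Let $D\ge1$ be an integer with $\kappa\le D$ and $K^2D\le\kappa\min_in_i^2$. Both conditions hold whenever $\kappa D\le1$. There is a class of $2^D$ scorers such that every learner, whatever scorer $\hat g$ it may output, satisfies
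$$\mathbb E\,\mathrm{Reg}(\hat g)\ge\sqrt{\kappa D}/2000$$
for some $P_1,\dots,P_K$.

Both proofs are in Appendix C.

### 5.3 Summary

In the range of Thm. 4, the minimax regret over classes of a given size is
$$\Theta\Big(\xi(\boldsymbol Y)\sqrt{K\log|\mathcal H|\,/\,N}\Big).$$
This holds for every profile of class sizes. The imbalance factor, which appears in [1] as an upper bound for a pairwise surrogate risk, is thus exact for the VUS.

Consider a model described by $D$ bits, with $n$ samples per class. Then $n=\Theta(K^2D/\varepsilon^2)$ is sufficient, and in the worst case necessary, for small regret $\varepsilon$. By Example 1, selecting a member of $\mathcal H$ can require $e^{\Omega(K)}$ samples already for $D=1$.

## 6 Efficient Computations in Optimization

The learner of Sec. 5 is not efficient. We now give one that is efficient whenever ordinary classification is.

**Assumption 1 (Classification Oracle).** We can sample from each $P_i$. For any class prior, consider the distribution with that prior and class-conditionals $P_i$. Given $\gamma$ and $\delta'$, the oracle returns with probability $1-\delta'$ a classifier whose 0–1 error is within $\gamma$ of the best in $\mathcal A$.

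Any agnostic PAC learner for $\mathcal A$, proper or not, is such an oracle. Given $u\ge0$ with $\|u\|_\infty=1$, we call it with prior $u/\|u\|_1$ and $\gamma=\eta/K$. Its answer $a$ satisfies
$$\langle u,R(a)\rangle\ge h_L(u)-\eta.\tag{4}$$

### 6.1 The Algorithm

For $\varepsilon,\delta\in(0,1)$, set
$$\eta=\frac1{\lceil100K^2/\varepsilon\rceil},\qquad T=\frac{K^2}{\eta^2}+1,\qquad J=\Big\lceil\frac2\eta\log\frac{2T}\delta\Big\rceil .$$
The algorithm maintains a function $p:\mathcal X\to[0,K]^K$, initially $p\equiv\mathbf 1$.

**Audit$(i,A)$.** Use fresh samples to compute an estimate $\hat\Delta$, accurate to within $\eta$, of
$$\Delta=\mathbb E_\mu[p_i\mathbf 1_A]-P_i(A).$$
The audit *passes* if $|\hat\Delta|\le2\eta$. Otherwise, replace $p_i$ with $p_i-\eta\operatorname{sign}(\hat\Delta)\mathbf 1_A$, clipped to $[0,K]$, and begin a new round.

**Algorithm 1.** Run at most $T$ rounds of the following steps.

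1. Put $q=p+\omega$. The $\omega_i$ are new random coordinates of $x$, independent and uniform on $K^2/\eta$ equally spaced values in $(0,\eta]$.
2. Draw $B=\mathrm{poly}(K,1/\varepsilon,\log(1/\delta))$ points from $\mu$, and form the surrogate body $C$.
3. Run Audit$(i,\mathcal X)$ for every $i$.
4. Repeat $J$ times:
   - draw $u$ from a law within total variation $\eta/2$ of $\pi_C$;
   - obtain a classifier $a$ satisfying (4);
   - run Audit$(i,\{a=i\})$ and Audit$(i,A_{u,i})$ for every $i$.
5. Output $g=\log q$ and a number $\hat V$ with $\hat V/\operatorname{Vol}C\in[1-0.5\varepsilon,\ 1-0.15\varepsilon]$, and stop.

Steps 4 and 5 use the standard algorithms for sampling a convex body and estimating its volume [20], [21].

### 6.2 Guarantees

**Theorem 5 (VUS Maximization Reduces to Classification).** Under Assumption 1, for arbitrary $P_1,\dots,P_K$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,
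$$\mathrm{VUS}(g)\ \ge\ \hat V\ \ge\ (1-\varepsilon)\operatorname{Vol}L,\qquad \operatorname{Vol}\big(L\setminus Z(g)\big)\le\varepsilon\,\mathrm{VUS}(g).$$
In the situation of (1), it follows that $\mathrm{VUS}(g)\ge(1-\varepsilon)\sup_{f\in\mathcal H}\mathrm{VUS}(f)$.

The algorithm makes $O\big(K^8\varepsilon^{-3}\log\frac K{\varepsilon\delta}\big)$ oracle calls. Its other samples, its other operations and the cost of evaluating $g$ are polynomial in $K$, $1/\varepsilon$ and $\log(1/\delta)$. Here one evaluation of a returned classifier counts as one operation.

The theorem and the following corollary are proved in Appendix D.

**Corollary 1.**

(a) Suppose the rules $\arg\max(f+t)$, for $f\in\mathcal H$ and $t\in\mathbb R^K$, have Natarajan dimension $d$. Then a $(1-\varepsilon)$-optimal VUS is learnable with $\mathrm{poly}(K,d,1/\varepsilon,\log(1/\delta))$ samples and calls to 0–1 empirical risk minimization.

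(b) Given an explicit list of classifiers, one can compute in polynomial time a single scorer whose VUS is at least $1-\varepsilon$ times the volume of their ROC hull.

(c) If the classes can be sampled and their densities evaluated in polynomial time, then the Bayes optimal value $\sup_f\mathrm{VUS}(f)$ has an FPRAS.

**Remark 1.** Some computational assumption on $\mathcal A$ is needed for Thm. 5. Suppose $\mathcal A$ contains the constant classifiers. If some $a\in\mathcal A$ has $\sum_iR_i(a)\ge1+\gamma$, then $L$ contains $\operatorname{conv}\{0,e_1,\dots,e_K,R(a)\}$, whose volume is at least $(1+\gamma)/K!$. If the labels are independent of $x$, every scorer has VUS at most $1/K!$. For $\varepsilon<\gamma/(1+\gamma)$, the number $\hat V$ distinguishes these cases. For two classes, this is the refutation problem that Kothari and Livni [22] showed to be equivalent to agnostic learning.

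## 7 Conclusion

The VUS can be learned to relative error with polynomially many samples, and with polynomial computation beyond that of ordinary classification. For finite classes we identified the optimal rate and its exact dependence on class imbalance.

The results are theoretical. The polynomial in Thm. 5 is large, and the rate-optimal learner of Thm. 3 is not efficient. Whether one oracle-efficient algorithm can attain the optimal rate remains open.

## Appendix A: Properties of the VUS

### A.1 Proof of Lemma 1

**Step 1: sorting is feasibility.** Let
$$O_i(x)=\{t:\ t_j-t_i<f^{(i)}(x)-f^{(j)}(x)\ \ \forall j\ne i\}.$$
For a given tuple, give the arc $i\to j$ the weight $f^{(i)}(x_i)-f^{(j)}(x_i)$. A system of strict difference constraints is feasible exactly when all directed cycles have positive weight. The score lost by a permutation is the total weight of its nontrivial cycles. Hence the tuple is sorted if and only if $\bigcap_iO_i(x_i)\ne\emptyset$.

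The sets $O_i(x)$ are open, so $R_i(f,\cdot)$ is lower semicontinuous by Fatou's lemma. We may therefore restrict $t$ to $\mathbb Q^K$, both here and in the definition of $Z(f)$.

**Step 2: replace instances by thresholds.** This step resembles the passage from triggering sets to thresholds in [23].

Call $O\subseteq\mathbb Q^K$ *$i$-monotone* if $t\in O$ and $s_i-s_j\ge t_i-t_j$ for all $j$ imply $s\in O$. Such a set is invariant under shifts along $\mathbf 1$. It is also closed under coordinatewise minima. Indeed, if $t_i\le t_i'$, then $t\wedge t'$ agrees with $t$ at $i$ and is no larger elsewhere.

Let the $U_i$ be independent and uniform on $[0,1]$. The random sets $O_i(X_i)$ and $O_i'=\{t:U_i<R_i(f,t)\}$ are both $i$-monotone. Each contains a fixed $t$ with probability $R_i(f,t)$. Let $O$ be either of them.

Fix a $j$-monotone set for each $j\ne i$, and let $F$ be their intersection, assumed nonempty. Enumerate $F_0=\{t\in F:t_i=0\}$. Let $t^{(k)}\in F_0$ be the coordinatewise minimum of the first $k$ elements. The events $\{t^{(k)}\in O\}$ increase to $\{O\cap F\ne\emptyset\}$. So this event has probability $\lim_kR_i(f,t^{(k)})$ for both choices of $O$.

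We can thus replace $O_i(X_i)$ with $O_i'$, one class at a time, without changing the probability that all $K$ sets meet. The probability is $\mathrm{VUS}(f)$ at the start and $\mathbb P[U\in Z(f)]=\operatorname{Vol}Z(f)$ at the end. ∎

### A.2 Proof of Theorem 1

By the PCP theorem [24], there is $\gamma_0>0$ such that estimating the independence number $\alpha$ of a $K$-vertex graph within $\gamma_0K$ is NP-hard.

Create one class per vertex. Class $i$ has one *plain* sample and $\lambda$ identical *confusing* samples. All of them have score $0$ in coordinate $i$. A confusing sample has score $1$ at the neighbors of $i$. All other scores are $-3$.

Given a tuple, let $I$ be the set of classes represented by confusing samples. If $I$ contains an edge, swapping its endpoints raises the score, so the tuple is not sorted. If $I$ is independent, then $t=2\cdot\mathbf 1_I$ lies in every $O_i(x_i)$, so the tuple is sorted. Hence
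$$\lambda^\alpha\le(\lambda+1)^K\,\mathrm{VUS}=\sum_{I\text{ independent}}\lambda^{|I|}\le2^K\lambda^\alpha .$$
An approximation within $c^K$ determines $\alpha$ within $K\log(2c^2)/\log\lambda$. This is below $\gamma_0K$ for a large constant $\lambda$. ∎

## Appendix B: Consistency Analysis

We use Minkowski's first inequality [25, Thm. 7.2.1]. Let $C\subset\mathbb R^K$ be a full-dimensional polytope with facets $F$ and outer unit normals $n_F$. For every compact convex set $L'$,
$$\frac1K\sum_Fh_{L'}(n_F)\operatorname{Vol}_{K-1}(F)\ \ge\ (\operatorname{Vol}C)^{1-1/K}(\operatorname{Vol}L')^{1/K}.\tag{5}$$

**Proof of Theorem 2(a).** Take $L'=\operatorname{conv}(L\cup C)$, so that $h_{L'}=\max(h_L,h_C)$. The coordinate facets contribute nothing to (5), since $h_{L'}(-e_i)=0$. Any other facet $F$ has cone measure
$$\frac{h_C(n_F)\operatorname{Vol}_{K-1}(F)}{K\operatorname{Vol}C}.$$
Dividing (5) by $\operatorname{Vol}C$ therefore gives
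$$\Big(\frac{\operatorname{Vol}L'}{\operatorname{Vol}C}\Big)^{1/K}\le\mathbb E_{u\sim\pi_C}\frac{h_{L'}(u)}{h_C(u)} .$$

For $u\ge0$ with $\|u\|_\infty=1$, we have $h_C(u)\ge1/2$ and $h_L(u)\le K$. So the ratio is always at most $2K$. For good $u$ it is at most $1+8K\eta$. The expectation is at most $1+10K\eta$, and (a) follows. ∎

**Proof of Theorem 2(b).** The face of $C$ in direction $u$ is the average of the corresponding faces of the $B$ simplices. The face of the $k$-th simplex is spanned by those vertices $q_i(x_k)e_i$ that maximize $u_iq_i(x_k)$. So every point $r$ of the facet with normal $u$ satisfies $r\le Q(u)$. The same holds throughout the pyramid joining that facet to $0$.

Let $G$ be the union of these pyramids over good facets. Then $\operatorname{Vol}G\ge(1-\eta)\operatorname{Vol}C$.

Let $C_0=\{r\in C:r\ge7\eta\mathbf 1\}$. Since $\mathbf 1/(2K)\in C$, convexity gives
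$$C_0\supseteq7\eta\mathbf 1+(1-14K\eta)\,C.$$
Thus $\operatorname{Vol}C_0\ge(1-14K^2\eta)\operatorname{Vol}C$, and
$$\operatorname{Vol}(G\cap C_0)\ge(1-15K^2\eta)\operatorname{Vol}C .$$

Take $r\in G\cap C_0$, in the pyramid with good normal $u$. Since $Q_i(u)\ge r_i>0$, every $u_i$ is positive. Hence $\rho(u)=R(g,\log u)$. By (2),
$$0\le r_i-7\eta<R_i(g,\log u)\qquad\text{for all }i.$$
The translate $(G\cap C_0)-7\eta\mathbf 1$ therefore lies in $Z(g)\cap C$, which proves (b). ∎

## Appendix C: Generalization Analysis

### C.1 A Moment Lemma

**Lemma 2.** Let $S$ be a sum of $n$ i.i.d. $[0,1]$-valued variables, let $\lambda=\mathbb ES$, and let $m\ge1$ be an integer. Then
$$\mathbb E(S+m)^m\le(\lambda+2m)^m\qquad\text{and}\qquad\lambda^m\,\mathbb E(S+m)^{-m}\le1 .$$

**Proof.** Expand $S^m$ over sequences of $m$ indices. A term with $k$ distinct indices has mean at most $(\lambda/n)^k$. Each successive index either repeats one of at most $m$ earlier indices, or is one of at most $n$ new indices and contributes a factor $\lambda/n$. So $\mathbb ES^m\le(\lambda+m)^m$. The triangle inequality in $L^m$ gives the first claim.

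For the second claim, assume $\lambda>0$. The function $s\mapsto(s+m)^{-m}$ is convex, so by Jensen's inequality we may assume $S\sim\mathrm{Bin}(n,p)$ with $p=\lambda/n$. Then
$$\mathbb E(S+m)^{-m}\le\mathbb E\frac{S!}{(S+m)!}=\frac{n!}{(n+m)!\,p^m}\,\mathbb P[\mathrm{Bin}(n+m,p)\ge m]\le\lambda^{-m}.\qquad∎$$

### C.2 Proof of Theorem 3

Add a wildcard $*$ to $\mathcal X$. Let $\psi_f(z_1,\dots,z_K)$ indicate that $f$ sorts the entries other than $*$, using only their classes. Replacing an entry with $*$ cannot decrease $\psi_f$, because it only removes competing permutations. Moreover,
$$V^b(f)=\int\psi_f\ d\bigotimes_i(P_i+b_i\delta_*).$$

**Claim.** For every $f$,
$$\mathbb E\Big(\frac{\hat V^b(f)}{V^{2b}(f)}\Big)^m\le1\qquad\text{and}\qquad\mathbb E\Big(\frac{\mathrm{VUS}(f)}{\hat V^b(f)}\Big)^m\le1.\tag{6}$$

Let $\hat P_j$ be the empirical distribution of class $j$. Let $H_i$ be the integral of $\psi_f$ against $\hat P_j+b_j\delta_*$ for $j\le i$ and against $P_j+2b_j\delta_*$ for $j>i$. Then $H_0=V^{2b}(f)$ and $H_K=\hat V^b(f)$.

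Condition on the samples of the classes $j<i$. Let $W(z)$ be the integral over all coordinates except $i$, with $z_i=z$. It does not depend on the sample of class $i$. It satisfies $0\le W(z)\le W(*)$ and $W(*)>0$.

Let $S$ be the sum of $W(x)/W(*)$ over the sample of class $i$, and let $\lambda$ be its conditional mean. Since $b_i=m/n_i$,
$$\frac{H_i}{H_{i-1}}=\frac{S+m}{\lambda+2m}.$$
By Lem. 2, $H_i^m$ is a supermartingale. This gives the first inequality in (6).

For the second, assume $\mathrm{VUS}(f)>0$, and use $P_j$ in place of $P_j+2b_j\delta_*$. Now $H_0=\mathrm{VUS}(f)$. If $H_{i-1}>0$, then $W(*)>0$, so $H_i>0$ and $H_{i-1}/H_i=\lambda/(S+m)$. By Lem. 2, $H_i^{-m}$ is a supermartingale. This proves the claim.

Let $f^*$ maximize the VUS over $\mathcal H$. We have $\hat V^b(\hat f)\ge\hat V^b(f^*)$ and $K\log(1+2\|b\|_1)\le2m\kappa$. So (3) gives
$$\mathrm{Reg}(\hat g)\le\log\frac{\mathrm{VUS}(f^*)}{\hat V^b(f^*)}+\max_{f\in\mathcal H}\log\frac{\hat V^b(f)}{V^{2b}(f)}+2m\kappa .$$

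By (6) and Jensen's inequality, the first two terms have means at most $0$ and $\frac1m\log|\mathcal H|$. By Markov's inequality and a union bound, with probability $1-\delta$ they are at most $\frac1m\log\frac2\delta$ and $\frac1m\log\frac{2|\mathcal H|}\delta$. In both cases the total is at most
$$\Lambda/m+2m\kappa\le\sqrt{8\kappa\Lambda}+2\kappa.\qquad∎$$

### C.3 Proof of Theorem 4

**Construction.** Let $c=1/100$ and
$$\epsilon_i=\frac{cK}{n_i}\sqrt{D/\kappa},\qquad\Sigma=\sum_i\epsilon_i=c\sqrt{\kappa D}.$$
Then $\sum_in_i\epsilon_i^2=c^2KD$. The hypotheses give $\epsilon_i\le c$ and $\Sigma\le cD$.

Let $\nu$ be uniform on $[D]\times[K]\times\{\pm1\}$. For $\theta\in\{\pm1\}^D$, give class $i$ the $\nu$-density
$$p_i^\theta(l,j,z)=1+\epsilon_i\theta_lz\,\mathbf 1[j=i].$$
Let $f_\theta=\log p^\theta$ plus independent continuous noise, small enough that it only breaks ties between assignments. Take $\mathcal H=\{f_\theta\}$.

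For any scorer, at most one rearrangement of a tuple is sorted. For $f_\theta$, exactly one is sorted almost surely, and it maximizes the likelihood.

**The optimal value.** By the last observation,
$$K!\,\mathrm{VUS}(f_\theta)=\mathbb E_{\nu^K}\max_\sigma\prod_ip_i^\theta(x_{\sigma(i)}).$$
Call a point $(l,i,z)$ *positive* or *negative* for class $i$ according to the sign of $\theta_lz$. In a tuple from $\nu^K$, each kind occurs with the same probability $\pi_1\le1/2$. Both kinds occur with probability
$$\pi_2\ge\frac{K(K-1)}{(2K)^2}\Big(1-\frac1K\Big)^{K-2}\ge\frac1{4e}>0.09 .$$

Give every class a positive point if it has one, and assign the other points arbitrarily. The expected log-likelihood of class $i$ is at least
$$\pi_1\log(1+\epsilon_i)+(\pi_1-\pi_2)\log(1-\epsilon_i)\ge\pi_2\epsilon_i-\epsilon_i^2.$$
Jensen's inequality gives
$$\log\big(K!\,\mathrm{VUS}(f_\theta)\big)\ge(0.09-c)\Sigma.\tag{7}$$

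**The learner's information.** Draw $\theta$ uniformly, and let $\mathcal S$ be the dataset together with the learner's random bits. The likelihood factorizes over $l$. So given $\mathcal S$, the $\theta_l$ are independent, with means $\beta_l$.

The quantity $\mathbb E|\beta_l|$ equals the total variation distance between the laws of $\mathcal S$ given $\theta_l=1$ and $\theta_l=-1$. With the other signs fixed, the Kullback–Leibler divergence between these laws is
$$\sum_i\frac{n_i\epsilon_i}{DK}\log\frac{1+\epsilon_i}{1-\epsilon_i}\le4c^2 .$$
Convexity and Pinsker's inequality give $\mathbb E|\beta_l|\le\sqrt2\,c$.

**The learner's value.** For a tuple with entries $x_k=(l_k,j_k,z_k)$, put $a_l=\sum_{k:\,l_k=l}\epsilon_{j_k}$. Since $1+y\le e^y$,
$$\prod_ip_i^\theta(x_i)\le\exp\Big(\sum_l\theta_ly_l\Big)$$
for some numbers $y_l$ that do not depend on $\theta$ and satisfy $|y_l|\le a_l$. Let $\tau_l$ be independent signs with means $|\beta_l|$. Then
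$$\mathbb E\Big[\prod_ip_i^\theta(x_i)\,\Big|\,\mathcal S\Big]\le\prod_l\big(\cosh a_l+|\beta_l|\sinh a_l\big)=\mathbb E_\tau\prod_ke^{\tau_{l_k}\epsilon_{j_k}} .$$

The right side is invariant under rearranging the tuple, and $\hat g$ sorts at most one rearrangement. Write $\bar\tau$ and $\bar\beta$ for the averages of $\tau_l$ and $|\beta_l|$ over $l$. Integrating over the tuples sorted by $\hat g$ gives
$$
\begin{aligned}
K!\,\mathbb E[\mathrm{VUS}(\hat g)\mid\mathcal S]&\le\mathbb E_\tau\Big(\frac1{DK}\sum_{l,j}e^{\tau_l\epsilon_j}\Big)^K\\
&\le\mathbb E_\tau\,e^{\bar\tau\Sigma+c\Sigma}\ \le\ \exp\Big(\bar\beta\Sigma+\frac{\Sigma^2}{2D}+c\Sigma\Big).
\end{aligned}
$$
The second inequality uses $e^y\le1+y+y^2$ for $|y|\le1$. The third is Hoeffding's lemma.

By Jensen's inequality,
$$\mathbb E\log\big(K!\,\mathrm{VUS}(\hat g)\big)\le(\sqrt2+\tfrac12+1)\,c\Sigma\le3c\Sigma.$$
With (7), the regret averaged over $\theta$ is at least $(0.09-4c)\Sigma=\sqrt{\kappa D}/2000$. ∎

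## Appendix D: Efficient Computation

### D.1 Proof of Theorem 5

**Step 1: accuracy of the estimates.** We require in each round, for all $i$ and all nonzero $u\in[0,1]^K$,
$$\Big|h_C(u)-\mathbb E_\mu\max_ju_jq_j\Big|\le\eta,\qquad\Big|Q_i(u)-\mathbb E_\mu\big[q_i\mathbf 1[u_iq_i\ge u_jq_j\ \forall j]\big]\Big|\le\eta.\tag{8}$$

All the functions averaged here are bounded by $K+1$. The first is $(K+1)$-Lipschitz in $u$ for the sup norm, so Hoeffding's inequality on a grid applies. In the second, the sets are empty or are orthants in the $K-1$ ratios $q_j/q_i$. They have VC dimension at most $K$, so the VC inequality applies with the fixed weight $q_i$. A polynomial $B$ therefore suffices. Each audit also needs only polynomially many samples.

Choose the confidence parameters so that, with probability $1-\delta/2$, all of the following are accurate: every instance of (8), every audit, every oracle call and the volume estimate. Assume this event.

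**Step 2: termination.** Let $p_i^*=dP_i/d\mu$. Then $p^*\in[0,K]^K$, $\sum_ip_i^*=K$, and $\Delta=\mathbb E_\mu[(p_i-p_i^*)\mathbf 1_A]$. The potential $\mathbb E_\mu\|p-p^*\|_2^2$ starts at no more than $K^2$.

A failed audit has $\operatorname{sign}(\hat\Delta)\,\Delta\ge\eta$. Its update changes the potential by at most $-2\eta^2+\eta^2\mu(A)\le-\eta^2$. Clipping cannot increase the potential. So some round among the first $T$ passes all its audits. In that round, $|\Delta|\le3\eta$ for every audit.

**Step 3: passing implies goodness.** Consider that round. The audits of $\mathcal X$ and (8) give $h_C(e_i)\ge1-4\eta\ge1/2$. Hence $e_i/2\in C$.

Let $u$ be one of the sampled normals, and let $a$ be the oracle's answer. By (4), the audits of $\{a=i\}$, the inequality $p\le q$, and (8),
$$h_L(u)\le\sum_iu_iP_i[a=i]+\eta\le\mathbb E_\mu[u_ap_a]+(3K+1)\eta\le h_C(u)+(3K+2)\eta .$$
Since $K\ge2$, this is the first condition in (2).

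For the second condition, note that $Q_i(u)=0$ if $u_i=0$. Suppose $u_i>0$. Conditioning on everything except $\omega_i$ shows that each tie $u_iq_i=u_jq_j$ has probability at most $\eta/K^2$. Ties thus contribute at most $(K+1)(K-1)\eta/K^2\le\eta$ to the second expectation in (8). Using $q_i\le p_i+\eta$ and the audit of $A_{u,i}$,
$$Q_i(u)\le\mathbb E_\mu[q_i\mathbf 1_{A_{u,i}}]+2\eta\le\mathbb E_\mu[p_i\mathbf 1_{A_{u,i}}]+3\eta\le\rho_i(u)+6\eta .$$
So all $J$ sampled normals are $\eta$-good.

**Step 4: the guarantee.** In each round, the set of good normals is fixed before the normals are drawn. If its complement has cone measure above $\eta$, then all $J$ draws are good with probability at most $(1-\eta/2)^J\le\delta/(2T)$.

With total probability at least $1-\delta$, Thm. 2 therefore applies in the final round. Since $K^2\eta\le\varepsilon/100$, it gives
$$\operatorname{Vol}\operatorname{conv}(L\cup C)\le(1+0.11\varepsilon)\operatorname{Vol}C,\qquad\operatorname{Vol}(Z(g)\cap C)\ge(1-0.15\varepsilon)\operatorname{Vol}C .$$
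By Lem. 1 and the choice of $\hat V$,
$$\mathrm{VUS}(g)\ge\hat V\ge\frac{1-0.5\varepsilon}{1+0.11\varepsilon}\operatorname{Vol}L\ge(1-\varepsilon)\operatorname{Vol}L .$$
The set $L\setminus Z(g)$ lies in $\operatorname{conv}(L\cup C)\setminus(Z(g)\cap C)$. Its volume is thus at most $0.26\,\varepsilon\operatorname{Vol}C\le\varepsilon\,\mathrm{VUS}(g)$.

**Step 5: complexity.** There are at most $TJ=O(K^8\varepsilon^{-3}\log\frac K{\varepsilon\delta})$ oracle calls. The values of $p$ remain multiples of $\eta$, so the values of $q$ are rationals of logarithmic length. One evaluates $p(x)$ by replaying the at most $T$ updates in order.

We use the following result [20], [21]. Suppose a convex body is given by a membership oracle and known inner and outer balls. Then one can sample within total variation $\zeta$ of the uniform law, and estimate the volume within a factor $1\pm\zeta$ with probability $1-\delta'$. The time is polynomial in the dimension, $1/\zeta$, $\log(1/\delta')$ and the logarithm of the ratio of the radii.

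Once step 3 of the algorithm has passed, $C$ contains $\operatorname{conv}\{0,e_1/2,\dots,e_K/2\}$ and lies in $[0,K+1]^K$. Membership in $C$ is a linear program with $BK$ variables. For almost every $r\in C$, the required normal is, up to scaling, the unique solution of the linear program
$$\max\{\langle u,r\rangle:\ u\ge0,\ h_C(u)\le1\}.$$
The facets of $C$ have polynomial bit length. Rounding $r$ to polynomially many bits therefore changes the normal with negligible probability, which we absorb into the tolerance $\eta/2$. ∎

### D.2 Proof of Corollary 1

(a) Empirical risk minimization satisfies Assumption 1 with $O\big((d\log K+\log(1/\delta'))/\gamma^2\big)$ samples [26, Thm. 29.3]. Apply Thm. 5 and (1).

(b) Implement the oracle by estimating the error of each listed classifier.

(c) Take $\mathcal A$ to be the family of all classifiers. The rule $\arg\max_iu_ip_i^*(x)$ is an exact oracle. By (1) and Thm. 5,
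$$(1-\varepsilon)\sup_f\mathrm{VUS}(f)\le\hat V\le\mathrm{VUS}(g)\le\sup_f\mathrm{VUS}(f).\qquad∎$$
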